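# Sharp Scale Counts for Signed Subset Sums and $L_\infty$ Uncertainty Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Asadi et al. proved that policy iteration is strongly polynomial for $(s,a)$-rectangular $L_\infty$ robust MDPs with a fixed discount factor. Their proof rests on a counting lemma: the integer combinations of $n$ reals with coefficients in $[-C,C]$ meet $O_C(n\log n)$ dyadic intervals. They asked for an asymptotically sharp bound. We show that the largest number of intervals $[2^i,2^{i+1})$ that can be met is
$$n\log_2\!\big(5C\sqrt n\big)-O(n^{0.99}),$$
uniformly in the integer $C\ge1$. The upper bound holds with no error term. In an integer base $b\ge2$, the constant $5$ becomes $b^2+1$. For the longest sequence of combinations that grows by a factor of at least $b$ at each step, it becomes $b+1$. This gives sharp forms of the gap principle in their paper and of the Goemans–Radzik lemma. We also show that, in an $L_\infty$ uncertainty set with $n$ successors, the probability discrepancy tracked by their analysis has $n\log_2(\frac52\sqrt n)+O(n^{0.99})$ possible leading bits in the worst case. These results determine the limit of the counting step. They are not lower bounds on the number of iterations.

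## 1 Introduction

**Robust Markov decision processes.** In a robust Markov decision process (RMDP), an adversary selects the transition probabilities from given uncertainty sets. An $L_\infty$ uncertainty set can have exponentially many vertices, so eliminating them one at a time does not give a good bound for policy iteration. Asadi et al. (2026a) nevertheless obtained a strongly polynomial bound for $(s,a)$-rectangular $L_\infty$ RMDPs with a fixed discount factor.

**Scales of signed subset sums.** Their analysis follows the discrepancy between a current transition probability and the optimal one. Within a short window of iterations, some discrepancy is halved. Each discrepancy is a combination of $O(n)$ input numbers with small integer coefficients. Such combinations occupy only $O(n\log n)$ dyadic intervals, or *scales*, and this limits the number of halvings.

**Motivation.** The number of scales enters the iteration bound as a factor. The same count is used for $L_1$ uncertainty sets (Asadi et al., 2026b) and for Newton's method in fractional combinatorial optimization (Radzik, 1998). Halving can be replaced by division by any $b\ge2$ at the price of a longer window, so we treat all integer bases.

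**Previous results.** Let $\mathrm{Dyad}$ be the collection of dyadic intervals met by the combinations of $n$ reals with integer coefficients in $[-C,C]$. It includes intervals of both signs and the interval $\{0\}$. Asadi et al. (2026a) record three upper bounds on its size:

- their own bound, $O_C(n\log n)$;
- the bound $2(2n-1)(\lfloor\log_2(2nC+1)\rfloor+2)+1$, found by the research agent Aletheia;
- the bound $n\log n+2n\log C+1$, communicated by Sardari and stated without proof.

Aletheia's bound comes from a *gap principle*: a sequence of positive combinations with consecutive ratios at least $2nC+1$ has at most $2n-1$ terms.

For $C=1$ and ratio $2$, an $O(n\log n)$ bound on such sequences is due to Goemans (see Radzik, 1998). Goldmann showed that this order is attained, as reported by Goemans, Gupta and Jaillet (2017).

**Main open problem.** Asadi et al. (2026a) ask whether their bound can be lowered to $O(n)$, and they ask for an asymptotically sharp bound. Goldmann's example already rules out $O(n)$. We solve the second problem.

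**Our contributions.** We determine the extremal count through its linear term, uniformly in $C$:
$$\max|\mathrm{Dyad}|=n\log_2n+2n\log_2C+n\log_225+O(n^{0.99}).$$
Thus the first two terms of the bound attributed to Sardari are correct in base 2. The inequality as printed needs an additional term of about $4.64n$.

We prove corresponding formulas for every integer base and for separated sequences. For fixed $C$, the correct length in Aletheia's gap principle is $(\frac32+o(1))n$. We also determine the count, to the same precision, for the discrepancies that arise in $L_\infty$ uncertainty sets.

**Technical contributions.**

- We bound the logarithmic length of a neighborhood of the set of sums, using a greedily chosen basis. One inequality yields both constants, $b^2+1$ and $b+1$.
- We attain these constants in three steps.
  - A ladder of coefficient vectors in an $\ell_1$ ball gains the right factor in each dimension.
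  - A lattice basis close to a scaled Hadamard matrix places the ladder in a cube. The volume lost in this placement is recovered in the last dimension.
  - A Walsh decomposition transfers the result from large coefficients to all $C\ge1$.

**Related works.** The third step is a known idea. It underlies constructions for coin weighing (Lindström, 1965; Bshouty, 2009), threshold gates (Håstad, 1994) and ill-conditioned matrices (Alon and Vu, 1997). By itself it gives the leading term when $n$ is a power of two, but not the optimal linear term.

Perturbing large multiples of prescribed vectors into part of a lattice basis is a device of Davenport (see Cassels, 1959, Chapter I) and of Paz and Schnorr (1987). Grozev (2026), following Moulton and Develin, uses determinants to bound how few numbers can represent a prescribed fast-growing sequence by subset sums. Better complexity bounds for robust policy iteration itself are given by Asadi et al. (2026b) and by Zhong and Ye (2026).

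## 2 Preliminaries and Problem Description

**Notation.** Throughout, $n,C\ge1$ and $b\ge2$ are integers, $\log=\log_2$, and $[k]=\{1,\dots,k\}$. From here on, all implied constants are absolute. We write
$$Q(n,C)=\{a\in\mathbb Z^n:\|a\|_\infty\le C\}.$$

**Scales and Separated Sequences.** For a finite set $Y$ of positive reals, let
$$\mathrm{Deg}_b(Y)=|\{\lfloor\log_by\rfloor:y\in Y\}|.$$
Let $\mathrm{Len}_b(Y)$ be the largest length of a sequence in $Y$ with $y_{i+1}\ge by_i$ for all $i$. For $x\in\mathbb R^n$, let $Y(x,C)$ be the set of positive numbers of the form $\langle a,x\rangle$ with $a\in Q(n,C)$. Define
$$D_b(n,C)=\max_x\mathrm{Deg}_b(Y(x,C)),\qquad G_b(n,C)=\max_x\mathrm{Len}_b(Y(x,C)).$$

**$L_\infty$ Uncertainty Sets.** Consider a state with $n$ successors, nominal distribution $\hat p$ and radius $\delta$. Its uncertainty set consists of the distributions $p$ with $\mathrm{lo}_j\le p_j\le\mathrm{hi}_j$ for all $j$, where
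$$\mathrm{lo}_j=\max(0,\hat p_j-\delta),\qquad\mathrm{hi}_j=\min(1,\hat p_j+\delta).$$
A point of this set is a vertex exactly when at most one coordinate lies strictly between its bounds. The vertices are the possible outputs of the homotopy algorithm that Asadi et al. (2026a) use for policy improvement.

Let $E(n)$ be the maximum of
$$\mathrm{Deg}_2\big(\{|p^*_i-p_i|:p\text{ is a vertex}\}\setminus\{0\}\big)$$
over all such sets, all vertices $p^*$ and all coordinates $i$.

**Hadamard Orders.** We call $q$ a *Hadamard order* if there are pairwise orthogonal vectors $H_1,\dots,H_q\in\{\pm1\}^q$. Their determinant has absolute value $q^{q/2}$. We use two published facts.

- For every odd prime $p$, the number $2(p+1)$ is a Hadamard order (Paley, 1933).
- For all sufficiently large $y$, the interval $[y-y^{0.525},y]$ contains a prime (Baker, Harman and Pintz, 2001).

**Problem Statement.** We determine $D_b(n,C)$, $G_b(n,C)$ and $E(n)$ up to an additive $o(n)$.

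## 3 Overview: Counting Scales

The following three theorems are proved in Sections 4 and 5, with details in the appendices.

**Theorem 1 (Sharp Number of Scales).** *For all integers $n,C\ge1$ and $b\ge2$,*
$$n\log_b\!\big((b^2+1)C\sqrt n\big)-O(n^{0.99})\;\le\;D_b(n,C)\;\le\;n\log_b\!\big((b^2+1)C\sqrt n\big).$$

**Theorem 2 (Sharp Gap Principle).** *For all integers $n,C\ge1$ and $b\ge2$,*
$$n\log_b\!\big((b+1)C\sqrt n\big)-O(n^{0.99})\;\le\;G_b(n,C)\;\le\;n\log_b\!\big((b+1)C\sqrt n\big).$$

If $n\ge8$ is a Hadamard order and $C\ge n^8$, the error term in both theorems can be replaced by $20$ (Lemma 9).

**Theorem 3 (Sharp Count for $L_\infty$ Sets).** *For all $n\ge2$,*
$$n\log\!\big(\tfrac52\sqrt n\big)-O(n^{0.99})\;\le\;E(n)\;\le\;n\log\!\big(\tfrac52\sqrt n\big)+3.$$

**The Constant Five.** The factor $C\sqrt n$ is the Euclidean radius of the coefficient cube. To see where $5$ comes from, suppose the sums built so far have just reached $1$, and we add a new generator $g$. We can take $g$ slightly below $5$ without skipping a scale, because $g-1\in[2,4)$ and $g\in[4,8)$. So a new dimension can contribute a factor of $5$ beyond the range covered by the multiples of $g$.

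The upper bound shows that nothing does better on average. The lower bound obtains this gain in almost every dimension while also using almost the full Euclidean radius of the cube.

## 4 Signed Subset Sums

We begin with the upper bound. The *logarithmic length* of a set $\Omega\subset(0,\infty)$ is the Lebesgue measure of $\{\log_bz:z\in\Omega\}$.

**Lemma 4.** *Let $A$ be a finite spanning subset of $\mathbb R^n$ whose vectors have Euclidean norm at most $R$. Suppose every basis contained in $A$ has determinant at least $\Delta>0$ in absolute value. Let $x\in\mathbb R^n$, $\lambda\ge1$, and $Y=\{|\langle a,x\rangle|:a\in A\}\setminus\{0\}$. Then $\bigcup_{y\in Y}[y/\lambda,y]$ has logarithmic length at most*
$$n\log_b((\lambda+1)R)-\log_b\Delta.$$
*This expression bounds $\mathrm{Deg}_b(Y)$ when $\lambda=b^2$, and it bounds $\mathrm{Len}_b(Y)$ when $\lambda=b$.*

**Proof Sketch.** Choose a basis from $A$ greedily, by increasing $|\langle a,x\rangle|$, and let $h_1,\dots,h_n$ be its Gram–Schmidt lengths. The union is covered by $n$ intervals, the $j$-th of which has endpoint ratio $(\lambda+1)R/h_j$. The product of the $h_j$ is at least $\Delta$. See Appendix A for the full proof. ∎

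Taking $A=Q(n,C)$, $R=C\sqrt n$ and $\Delta=1$ gives the upper bounds in Theorems 1 and 2.

For the lower bounds we need witnesses that survive small perturbations.

**Definition 5 (Lists).** An increasing sequence of positive reals is a *list of type D* if its terms lie in the interiors of distinct intervals $[b^i,b^{i+1})$, $i\in\mathbb Z$. It is a *list of type G* if all consecutive ratios are strictly greater than $b$. Set $\kappa=b^2+1$ for type D and $\kappa=b+1$ for type G. A set of vectors *carries* a list if some linear form takes all values of the list on that set.

Both types are preserved by small perturbations and by multiplication by powers of $b$. A list of type G becomes a list of type D after a generic rescaling. Lists can be concatenated as follows.

**Lemma 6.** *Let $f,g$ be linear forms. Suppose that $(f(a_i))_i$ and $(g(a'_j))_j$ are lists of the same type, and that $g(a_i)=0$ for all $i$. For every sufficiently large integer $Z$, the values of $f+b^Zg$ on the $a_i$, followed by its values on the $a'_j$, form a list of that type.*

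**Proof.** The first group of values is unchanged. The second group is $b^Z(g(a'_j)+o(1))$ as $Z\to\infty$. It is eventually a list of the same type, and it lies arbitrarily far above the first group. ∎

The numbers $b^i-1\le K$ with $i\ge1$ form a list of type G. Applying Lemma 6 one coordinate at a time shows that
$$Q(d,K)\text{ carries a list of either type of length at least }d(\log_bK-1).\tag{1}$$

The next lemma produces the factor $\kappa$. It obtains about $\log_b(\kappa L)$ terms per dimension, whereas the multiples of a single vector give only about $\log_bL$. It is proved in Appendix B.

**Lemma 7.** *Let $q\ge8$ and $2\le b\le q$, and fix a type. There are integers $m$ and $L$ with*
$$2\le L\le2q^5,\qquad L\le(1+6/q)\,b^m/\kappa,$$
*such that $\{c\in\mathbb Z^{q-1}:\|c\|_1\le L\}$ carries a list of length at least $(q-1)m-3$.*

We will map this $\ell_1$ ball into a cube by sending its axes close to Hadamard directions. The image lies in a sparse sublattice of a hyperplane. The next lemma shows that the sparsity is repaid by a long list transverse to that hyperplane.

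**Lemma 8.** *Let $q\ge8$ be a Hadamard order and let $K\ge q^8$ be an integer. Let $M_1,\dots,M_{q-1}$ be integers in $[q^2,K-K/q]$, and put*
$$T=e^{-1}Kq^{q/2}\prod_{j<q}M_j.$$
*There are linearly independent $v_1,\dots,v_{q-1}\in\mathbb Z^q$ with $\|v_j\|_\infty\le M_j+q$, and a linear form $\varphi$ vanishing on all of them, such that $\varphi(Q(q,K))$ contains a list of type G of length at least $\log_bT-2$.*

**Proof Sketch.** We perturb the vectors $M_jH_j$ into part of a basis of $\mathbb Z^q$ and let $\varphi$ be the remaining coordinate. A determinant computation shows that $\varphi$ reaches $T$ on the cube. Its values contain overlapping arithmetic progressions, which are fine enough for a greedy choice of the list. See Appendix C for the full proof. ∎

These lemmas settle the problem for large coefficients, up to an additive constant. The proof is in Appendix D.

**Lemma 9.** *Let $q\ge8$ be a Hadamard order and let $K\ge q^8$ be an integer. For every $b\ge2$ and either type, $Q(q,K)$ carries a list of length at least $q\log_b(\kappa K\sqrt q)-20$.*

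It remains to simulate large coefficients by small ones. Identify $\mathbb R^{q2^k}$ with the space of maps $F:\{0,1\}^k\to\mathbb R^q$. For $S\subseteq[k]$, put
$$\chi_S(z)=(-1)^{\sum_{i\in S}z_i},\qquad\widehat F(S)=2^{|S|-k}\sum_z\chi_S(z)F(z).$$
Call $F$ an *$S$-lift* of $c\in\mathbb Z^q$ if $\widehat F(S)=c$ and $\widehat F(S')=0$ for all $S'\not\subseteq S$. The next two lemmas are proved in Appendix E.

**Lemma 10.** *Let $c\in\mathbb Z^q$, $S\subseteq[k]$ and $n_1=q2^k$.*

1. *If $\|c\|_\infty\le C2^{|S|}$, then $c$ has an $S$-lift in $Q(n_1,C)$.*
2. *If $S\ne\emptyset$ and $\|c\|_\infty\le2^{|S|-1}$, then $c$ has an $S$-lift in $\{0,1\}^{n_1}$ whose number of ones lies in $[n_1/2,\;n_1/2+n_12^{-|S|}]$.*

Call $S\subseteq[k]$ *large* if $|S|\ge k/3$, and *small* otherwise.

**Lemma 11.** *For all sufficiently large $n$, there are an integer $k$ and a Hadamard order $q\ge8$ such that:*

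1. *$2^k=\Theta(n^{27/28})$ and $0\le n-q2^k=O(n^{0.984})$;*
2. *$2^{|S|-1}\ge q^8$ for every large $S$;*
3. *the number of small sets is $O(n^{0.93}/q)$.*

**Proof of the lower bounds in Theorems 1 and 2.** Fix a type, and note that $\log_b\kappa\le3$. For bounded $n$, the claim follows from (1). Otherwise take $q,k$ from Lemma 11, and put $n_1=q2^k$ and $r=n-n_1$.

For each $S\subseteq[k]$, choose a list carried by $Q(q,C2^{|S|})$, with linear form $f_S$. Use Lemma 9 if $S$ is large and (1) if $S$ is small. The length of this list is at least
$$q\log_b\!\big(\kappa C2^{|S|}\sqrt q\big)-\begin{cases}20&\text{if $S$ is large,}\\O(q\log n)&\text{if $S$ is small.}\end{cases}$$

Replace its witness vectors by $S$-lifts in $Q(n_1,C)$, and replace $f_S$ by the form $F\mapsto f_S(\widehat F(S))$. Order the sets by nondecreasing size. The form belonging to $S$ vanishes on all lifts belonging to earlier sets, so Lemma 6 concatenates the lists. Finally, append the list from (1) on the remaining $r$ coordinates.

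The average of $|S|$ is $k/2$, so
$$\sum_Sq\log_b\!\big(\kappa C2^{|S|}\sqrt q\big)=n_1\log_b(\kappa C\sqrt{n_1}).$$
The total length is therefore at least
$$n_1\log_b(\kappa C\sqrt{n_1})+r(\log_bC-1)-20\cdot2^k-O(n^{0.93}\log n).$$
Since $n_1\log(n/n_1)=O(r)$, the first two terms sum to $n\log_b(\kappa C\sqrt n)-O(r\log n)$. All losses are $O(n^{0.99})$, independently of $b$ and $C$. ∎

We now express the result in the convention of Asadi et al. (2026a). Their dyadic intervals are $[2^i,2^{i+1})$, $[-2^{i+1},-2^i)$ and $\{0\}$, and $A(X,C)$ is the set of combinations of $X$ with integer coefficients in $[-C,C]$.

**Corollary 12.** *The maximum of $|\mathrm{Dyad}(A(X,C))|$ over $n$-element sets $X\subset\mathbb R$ equals*
$$2D_2(n,C)+1=n\log(25C^2n)+O(n^{0.99}).$$
*It is attained by a set of positive reals.*

**Proof.** At most $D_2(n,C)$ positive intervals are met. The same bound holds for negative intervals, as one sees by multiplying $X$ by $-(1-\varepsilon)$ for small $\varepsilon>0$.

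Conversely, take $x$ attaining $D_2(n,C)$. Multiplying it by $1+\varepsilon$ moves the witnesses into the interiors of their intervals. Perturb $x$ so that the $|x_i|$ are distinct and nonzero, and let $X=\{|x_1|,\dots,|x_n|\}$. The witnesses, their negatives and zero meet $2D_2(n,C)+1$ intervals. ∎

## 5 Robust Markov Chains

Discrepancies in an $L_\infty$ set are special signed sums, so they might have far fewer scales than general ones. Theorem 3 shows that the only saving, up to the error term, is a factor of two inside the logarithm. The saving arises because every coordinate of a vertex, except possibly one, chooses between two bounds.

**Proof of the upper bound in Theorem 3.** Fix $p^*$ and $i$. The vertices with $p_i\in\{\mathrm{lo}_i,\mathrm{hi}_i\}$ contribute at most two scales. Every other vertex satisfies
$$p_i=1-\sum_{j\ne i}\big(\mathrm{lo}_j+z_j(\mathrm{hi}_j-\mathrm{lo}_j)\big)\quad\text{for some }z\in\{0,1\}^{n-1}.$$
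Hence $p_i^*-p_i$ is a fixed linear form evaluated at $(z-\frac12\mathbf 1,\frac12)\in\mathbb R^n$.

As $z$ ranges over $\{0,1\}^{n-1}$, these vectors span $\mathbb R^n$ and have norm $\sqrt n/2$. Their differences are integer vectors with last coordinate zero, so their determinants lie in $\frac12\mathbb Z$. Lemma 4 with $b=2$, $\lambda=4$ and $\Delta=\frac12$ gives at most $n\log(\frac52\sqrt n)+1$ further scales. ∎

The lower bound in Theorem 3 follows from the next lemma.

**Lemma 13.** *For all sufficiently large $n$, there are an $L_\infty$ uncertainty set on successors $0,\dots,n-1$ and a value vector with the following properties. Successor $0$ has the strictly largest value. The expected value has a unique maximizer $p^*$. As $p$ ranges over the vertices, the positive differences $p^*_0-p_0$ meet at least $n\log(\frac52\sqrt n)-O(n^{0.99})$ dyadic intervals.*

**Proof Sketch.** The second part of Lemma 10 gives a long list of subset sums, taken over subsets of almost equal size. We equalize the sizes and encode the summands as small perturbations of the nominal probabilities. Each subset then defines a vertex, and its sum appears as the discrepancy at successor $0$. See Appendix F for the full proof. ∎

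Make the successors absorbing, with costs proportional to the given values. This yields a robust Markov chain in which $p^*$ is the unique optimal transition distribution at the uncertain state, for every discount factor in $(0,1)$. Since successor $0$ ranks first, $p^*_0-p_0$ is also the first cumulative gap in the analysis of Asadi et al. (2026b).

So, taken over all vertices, the quantity counted in either analysis can have order $n\log n$ scales. We do not claim that one run of policy iteration visits all these vertices.

## 6 Conclusion

We determined the number of scales of signed subset sums, the length of separated sequences, and the number of discrepancy scales in an $L_\infty$ set, each up to $O(n^{0.99})$. Two questions remain. The first is the true size of the error term, which we have not optimized and which is bounded for Hadamard orders with large coefficients. The second concerns non-integer ratios $b$ in Theorem 2. The upper bound still holds for them, but our construction uses the divisibility of $b^i-(-1)^i$ by $b+1$.

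## References

- N. Alon and V. H. Vu. Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. *J. Combin. Theory Ser. A*, 1997.
- A. Asadi, K. Chatterjee, E. Goharshady, M. Karrabi, A. Montaseri and C. Pagano. Strongly polynomial time complexity of policy iteration for $L_\infty$ robust MDPs. arXiv:2601.23229, 2026a.
- A. Asadi, K. Chatterjee, A. Montaseri and A. Shafiee. On the complexity of discounted robust MDPs with $L_p$ uncertainty sets. arXiv:2605.07459, 2026b.
- R. C. Baker, G. Harman and J. Pintz. The difference between consecutive primes, II. *Proc. London Math. Soc.*, 2001.
- N. H. Bshouty. Optimal algorithms for the coin weighing problem with a spring scale. *COLT*, 2009.
- J. W. S. Cassels. *An Introduction to the Geometry of Numbers*. Springer, 1959.
- M. X. Goemans, S. Gupta and P. Jaillet. Discrete Newton's algorithm for parametric submodular function minimization. *IPCO*, 2017.
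- D. Grozev. Ordered linear dependence and subset-sum rank. arXiv:2612.10695, 2026.
- J. Håstad. On the size of weights for threshold gates. *SIAM J. Discrete Math.*, 1994.
- B. Lindström. On a combinatorial problem in number theory. *Canad. Math. Bull.*, 1965.
- R. E. A. C. Paley. On orthogonal matrices. *J. Math. and Phys.*, 1933.
- A. Paz and C. P. Schnorr. Approximating integer lattices by lattices with cyclic factor groups. *ICALP*, 1987.
- T. Radzik. Fractional combinatorial optimization. In *Handbook of Combinatorial Optimization*, 1998.
- H. Zhong and Y. Ye. Linear programming representations and strongly polynomial algorithms for robust Markov decision processes. arXiv:2610.02131, 2026.

## Appendix A. Proof of Lemma 4

Let $V_0=\{0\}$. For $j=1,\dots,n$, choose $a_j\in A\setminus V_{j-1}$ minimizing $|\langle a_j,x\rangle|$, and let $V_j=\mathrm{span}(a_1,\dots,a_j)$. Let $\pi_j$ be the orthogonal projection onto $V_j$. Put
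$$t_j=|\langle a_j,x\rangle|,\qquad h_j=\mathrm{dist}(a_j,V_{j-1}),\qquad r_j=R\|\pi_jx\|_2.$$
Then $0<h_j\le R$, $\prod_jh_j\ge\Delta$, and $0=r_0\le r_1\le\dots\le r_n$. Every $a\in A\cap V_j$ satisfies $|\langle a,x\rangle|\le r_j$.

**Growth in one dimension.** We claim that
$$h_jr_j\le R(t_j+r_{j-1}).\tag{2}$$
Write $a_j=a'+h_jw$ and $\pi_jx=x'+sw$, where $a',x'\in V_{j-1}$ and $w$ is a unit vector orthogonal to $V_{j-1}$. Since $\langle a_j,x\rangle=\langle a',x'\rangle+h_js$, we have $h_j|s|\le t_j+\|a'\|_2\|x'\|_2$. Hence
$$\begin{aligned}
h_j^2\|\pi_jx\|_2^2&\le h_j^2\|x'\|_2^2+\big(t_j+\|a'\|_2\|x'\|_2\big)^2\\
&=t_j^2+2t_j\|a'\|_2\|x'\|_2+\|a_j\|_2^2\|x'\|_2^2\\
&\le\big(t_j+R\|x'\|_2\big)^2.
\end{aligned}$$
As $x'=\pi_{j-1}x$, this proves (2).

**Covering the union.** Let $\Omega=\bigcup_{y\in Y}[y/\lambda,y]$, which is contained in $(0,r_n]$. Take $z\in\Omega\cap(r_{j-1},r_j]$, say $z\in[y/\lambda,y]$ with $y\in Y$. Then $y>r_{j-1}$, so $y$ comes from a vector outside $V_{j-1}$. The greedy choice gives $y\ge t_j$. By (2),
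$$z\ge\max\Big(r_{j-1},\frac{t_j}\lambda\Big)\ge\frac{t_j+r_{j-1}}{\lambda+1}\ge\frac{h_j}{(\lambda+1)R}\,r_j.$$
Thus $\Omega\cap(r_{j-1},r_j]$ has logarithmic length at most $\log_b((\lambda+1)R/h_j)$. This number is positive, so the bound also holds when the set is empty. Summing over $j$ proves the first claim.

**The two counts.** Let $\lambda=b^2$. If $\lfloor\log_by\rfloor=i$, then $[y/\lambda,y]\supseteq[b^{i-1},b^i]$. So each scale contributes its own unit of logarithmic length.

Let $\lambda=b$. For a sequence with $y_{i+1}\ge by_i$, the intervals $(y_i/b,y_i]$ are disjoint, and each has logarithmic length one. ∎

## Appendix B. Proof of Lemma 7

Let $e_1,\dots,e_{q-1}$ be the standard basis. For each type we obtain $m$ terms from each pair $(e_{j-1},e_j)$ with $2\le j\le q-1$. We obtain $m-3$ further terms from the *initial vectors* $(b^i-1)e_1$, $1\le i\le m-3$. The total is $(q-1)m-3$.

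**Type D.** Let $m$ be the least integer with $b^{m-2}\ge2q^2$, and put
$$L=\Big\lfloor\frac{b^m+1}{b^2+1}\Big\rfloor+1.$$
Then $m\ge5$ and
$$b^m+1<(b^2+1)L\le b^m+b^2+2.\tag{3}$$
Since $b^2+2\le2q^2\le b^{m-2}$, it follows that $b^{m-3}<L\le b^{m-2}\le2q^3$. Also $(b^2+2)/b^m\le1/q^2$. So $L$ satisfies the required bounds.

Define $f(e_j)=b^{mj}/L$. Fix $j\ge2$ and measure values in units of $b^{m(j-1)}$.

- The vector $e_j-(L-1)e_{j-1}$ has value $(b^m+1-L)/L$. By (3) and $L\le b^{m-2}$, this lies in $(b^2-1,b^2)\subseteq[b,b^2)$.
- The vectors $e_j,2e_j,\dots,Le_j$ have values running from $b^m/L\in[b^2,b^2+1)$ up to $b^m$. Consecutive ratios are at most $2\le b$. So these values meet $[b^i,b^{i+1})$ for every $2\le i\le m$.

All these vectors have $\ell_1$ norm at most $L$. In the original units, they meet the intervals with exponents $m(j-1)+1,\dots,mj$.

The initial vectors have norm less than $L$. Their values are below $b^m$ and have consecutive ratios above $b$, so they meet $m-3$ further intervals. Choose one value in each interval, and multiply $f$ by $1+\varepsilon$ to move these values into the interiors.

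**Type G.** Let $r$ be the least integer with $b^{r-1}\ge q$, and let $m=2r\ge4$. Define the integers
$$k_i=\frac{b^i-(-1)^i}{b+1}\quad(1\le i\le r),\qquad\ell=b^r(k_r+1),$$
$$B=(b+1)(\ell+1),\qquad L=\ell+b^r+2.$$
We have $1\le k_i\le b^r$ and
$$\frac{b^r}{b+1}\le k_r+1\le\frac{b^r}{b+1}+2.\tag{4}$$
Therefore
$$L\le\frac{b^m}{b+1}+4b^r\le\Big(1+\frac6q\Big)\frac{b^m}{b+1}.$$
Minimality of $r$ gives $b^{r-1}<bq\le q^2$. So $L\le2b^{m-1}\le2q^5$.

Define $f(e_j)=B^{j-1}$, and put
$$z_i=\begin{cases}b^i(\ell+1)&\text{if }1\le i\le r,\\b^{i-r}(k_r+1)B&\text{if }r<i\le m.\end{cases}$$
Then $z_{i+1}\ge bz_i$ for all $i<m$, where the case $i=r$ uses (4). Hence $z_1-1,\dots,z_m-1$ is a list of type G.

For $j\ge2$, the value $(z_i-1)f(e_{j-1})$ is taken by the vector
$$\begin{cases}k_ie_j+\big((-1)^i(\ell+1)-1\big)e_{j-1}&\text{if }i\le r,\\b^{i-r}(k_r+1)e_j-e_{j-1}&\text{if }i>r.\end{cases}$$
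Its $\ell_1$ norm is at most $L$.

The first of these $m$ values exceeds $b\ell f(e_{j-1})$, and the last is below $\ell f(e_j)$. The initial vectors give a list of type G with values below $b^{m-3}\le\ell f(e_1)$. So all the pieces concatenate to a list of type G. ∎

## Appendix C. Proof of Lemma 8

**1. The basis.** Let $H_1,\dots,H_q\in\{\pm1\}^q$ be pairwise orthogonal. Choose a basis $u_1,\dots,u_q$ of $\mathbb Z^q$ such that, for each $j$, the vectors $u_1,\dots,u_j$ form a basis of $\mathbb Z^q\cap\mathrm{span}(H_1,\dots,H_j)$. Write
$$u_j=\sum_{i\le j}\alpha_{ij}H_i,\tag{5}$$
and set $\alpha_{ij}=0$ for $i>j$.

Since $H_j$ is an integer combination of $u_1,\dots,u_j$, the number $1/\alpha_{jj}$ is an integer. The number $q\alpha_{jj}=\langle u_j,H_j\rangle$ is a nonzero integer. Hence $1/q\le|\alpha_{jj}|\le1$. By subtracting integer multiples of $H_1,\dots,H_{j-1}$ from $u_j$, we may assume that $|\alpha_{ij}|\le1$ for all $i,j$. Then $\|u_j\|_\infty\le q$.

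Define
$$v_j=M_jH_j+u_{j+1}\qquad(1\le j<q).$$
Then $\|v_j\|_\infty\le M_j+q$. The family $u_1,v_1,\dots,v_{q-1}$ arises from $u_1,\dots,u_q$ by an integer unitriangular transformation, so it is a basis of $\mathbb Z^q$. Let $\varphi$ be the linear form with $\varphi(u_1)=1$ and $\varphi(v_j)=0$ for all $j<q$. It satisfies
$$|\varphi(a)|=|\det(v_1,\dots,v_{q-1},a)|,\qquad\varphi(u_{j+1})=-M_j\varphi(H_j).\tag{6}$$

**2. The range of $\varphi$.** Put $\rho_0=1$ and $\rho_j=|\varphi(H_j)|$ for $1\le j\le q$. The coordinates of $v_1,\dots,v_{q-1}$ along $H_1,\dots,H_{q-1}$ form the matrix $(I+W)\,\mathrm{diag}(M_j)$, where $W_{ij}=\alpha_{i,j+1}/M_j$. The entries of $W$ have modulus at most $1/q^2$, so its eigenvalues have modulus at most $1/q$. By (6),
$$K\rho_q=Kq^{q/2}\,|\det(I+W)|\prod_jM_j\ge Kq^{q/2}(1-1/q)^{q-1}\prod_jM_j\ge T.\tag{7}$$

**3. Arithmetic progressions.** Put $P=\lfloor K/q^2\rfloor$, and let
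$$N_0=P,\qquad N_j=PM_j\quad(1\le j<q),\qquad N_q=K.$$
We claim that $\varphi(Q(q,K))$ contains $N\rho_j$ for every $0\le j\le q$ and every integer $0\le N\le N_j$.

For $j=0$ use $Nu_1$, and for $j=q$ use $\pm NH_q$. For $1\le j<q$, write $N=kM_j+r$ with $0\le k\le P$ and $0\le r<M_j$. By (6), the vector $rH_j-ku_{j+1}$ has value $N\varphi(H_j)$. Its $\ell_\infty$ norm is at most $M_j+Pq\le K$. Changing its sign if necessary proves the claim.

**4. Approximation from above.** Let $\eta=2q/P$. We claim that, for every real $s$ with $0\le s<T$, the set $\varphi(Q(q,K))$ meets the interval
$$\big(s,\;s+\max(1,\eta s)\big].$$
Let $j$ be the least index with $s<N_j\rho_j$. It exists by (7), and $\rho_j>0$. By Step 3, the least multiple of $\rho_j$ strictly above $s$ is attained. It therefore suffices to show that $\rho_j\le\max(1,\eta s)$.

- If $j=0$, then $\rho_j=1$.
- If $j=1$, then $s\ge P$, and $\rho_1=1/|\alpha_{11}|\le q\le\eta s$.
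- If $j\ge2$, then $M_i\rho_i\le s/P$ for $1\le i<j$. Applying $\varphi$ to (5) and using (6) gives
$$\frac{\rho_j}q\le M_{j-1}\rho_{j-1}+\sum_{i=1}^{j-1}\rho_i\le\frac sP+q\cdot\frac s{Pq^2}\le\frac{2s}P.$$

**5. The list.** Start with $s_1=\varphi(u_1)=1$. While $bs_i<T$, obtain $s_{i+1}$ from Step 4 with $s=bs_i$. This produces a list $s_1,\dots,s_N$ of type G with $bs_N\ge T$.

Let $\beta=b(1+\eta)\ge2$. Then $s_{i+1}+1\le\beta s_i+2\le\beta(s_i+1)$, so $T\le bs_N\le2\beta^N$. Since $\log b\ge1$ and $\log(1+\eta)\le2\eta$,
$$N\ge\frac{\log(T/2)}{\log b+2\eta}\ge\log_bT-1-2\eta\log T.$$
Finally, $\eta\le4q^3/K$ and $\log T\le q\log(K\sqrt q)\le2q\log K$. As $K\ge q^8\ge2^{24}$,
$$2\eta\log T\le\frac{16q^4\log K}K\le\frac{16\log K}{\sqrt K}<1.$$
Hence $N\ge\log_bT-2$. ∎

## Appendix D. Proof of Lemma 9

In both cases below, we build a list on vectors of $Q(q,K)$ that lie in $\mathrm{span}(v_1,\dots,v_{q-1})$. The form $\varphi$ from Lemma 8 vanishes on this span. So Lemma 6 appends at least $\log_bT-2$ further terms, after a generic rescaling of $\varphi$ in the case of type D.

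**Case 1: $b\le q$.** Take $m$ and $L$ from Lemma 7. Apply Lemma 8 with every $M_j$ equal to $M=\lfloor K/L\rfloor-q$. Since $K/L\ge q^3/2$ and $L\ge2$,
$$q^2\le M\le K/2,\qquad M\ge(1-1/q)K/L.$$
The injective linear map $c\mapsto\sum_jc_jv_j$ sends the integer points of the $\ell_1$ ball of radius $L$ into $Q(q,K)$. So Lemma 7 supplies $(q-1)m-3$ terms. Moreover,
$$T\ge\frac{(K\sqrt q)^q}{e^2L^{q-1}}\ge e^{-8}(K\sqrt q)^q\Big(\frac\kappa{b^m}\Big)^{q-1}.$$
The total length is at least
$$(q-1)m-5+\log_bT\;\ge\;q\log_b(\kappa K\sqrt q)-\log_b\kappa-8\log e-5.$$
The three subtracted terms sum to less than $20$.

**Case 2: $b>q$.** Apply Lemma 8 with $M_1=\lfloor K/q\rfloor$ and $M_j=\lfloor K-2K/q\rfloor$ for $2\le j<q$. For these $j$, both $v_j$ and $v_j+v_1$ have $\ell_\infty$ norm at most $K-K/q+2q\le K$.

Define $f(v_1)=1$ and $f(v_j)=b^{2j}-\frac12$ for $2\le j<q$. The values $b^{2j}\pm\frac12$ form a list of type D of length $2(q-2)$. The values $b^{2j}-\frac12$ form a list of type G of length $q-2$. Since $b>q$,
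$$q\log_b(b^2+1)\le2q+2,\qquad q\log_b(b+1)\le q+2.$$
So for either type we have at least $q\log_b\kappa-6$ terms. Also,
$$T\ge\frac{(1-3/q)^q}{2eq}(K\sqrt q)^q\ge\frac{(K\sqrt q)^q}{2^8q},$$
where we used $(1-3/q)^q\ge(5/8)^8$. Hence $\log_bT\ge q\log_b(K\sqrt q)-9$. The total length is at least $q\log_b(\kappa K\sqrt q)-17$. ∎

## Appendix E. Proofs of Lemmas 10 and 11

**Proof of Lemma 10.** Suppose $F$ depends only on the coordinates in $S$. If $S'\not\subseteq S$, summing over a coordinate in $S'\setminus S$ gives $\widehat F(S')=0$. Moreover,
$$\widehat F(S)=\sum_{z\in\{0,1\}^S}\chi_S(z)F(z).$$
It therefore suffices to define $F$ on $\{0,1\}^S$ so that this sum equals $c$.

For part 1, write $c=\sum_{z\in\{0,1\}^S}c_z$ with $c_z\in Q(q,C)$, and set $F(z)=\chi_S(z)c_z$.

For part 2, let $t=2^{|S|-1}$. The character $\chi_S$ takes each sign at $t$ points of $\{0,1\}^S$. Let the $i$-th component of $F$ be one at $\lceil(t+c_i)/2\rceil$ positive points and at $\lceil(t-c_i)/2\rceil$ negative points, and zero elsewhere. Both numbers lie in $[0,t]$. Their difference is $c_i$, and their sum is $t$ or $t+1$. Summing over the $q$ components and multiplying by $2^{k-|S|}$ gives the stated number of ones. ∎

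**Proof of Lemma 11.** Let $k=\lfloor\frac{27}{28}\log n\rfloor$ and $y=n/2^k=\Theta(n^{1/28})$. Let $p$ be the largest prime not exceeding $y/2-1$, and put $q=2(p+1)$. By the two facts in Section 2, $q$ is a Hadamard order and $0\le y-q=O(y^{0.525})$. Hence
$$0\le n-q2^k=O(ny^{-0.475})=O(n^{0.984}).$$

For large $S$ we have $2^{|S|-1}=\Omega(n^{9/28})$, whereas $q^8=O(n^{8/28})$. This proves part 2.

The binary entropy of $1/3$ is less than $0.92$, so there are at most $2^{0.92k}$ small sets. Since $q2^{0.92k}\le n2^{-0.08k}=O(n^{0.93})$, part 3 follows. ∎

## Appendix F. Proof of Lemma 13

**1. Subset sums over sets of equal size.** Apply Lemma 11 to $n-\lceil n^{0.9}\rceil$, and put $n_1=q2^k$. Then $n^{0.9}\le n-n_1=O(n^{0.984})$.

For each large $S$, apply Lemma 9 with $b=2$, type D and $K=2^{|S|-1}$. Lift the witnesses by part 2 of Lemma 10, and concatenate the lists by Lemma 6 in order of nondecreasing $|S|$. We obtain vectors $F_1,\dots,F_N\in\{0,1\}^{n_1}$ and a linear form $f$ whose values on them are positive and lie in distinct dyadic intervals. By Lemma 11,
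$$N\ge\sum_{S\text{ large}}\Big(q\log\big(5\cdot2^{|S|-1}\sqrt q\big)-20\Big)\ge n\log\!\big(\tfrac52\sqrt n\big)-O(n^{0.99}).$$

The form $f$ depends only on the coefficients $\widehat F(S)$ with $S$ large. Let $F_*(z)=z_1\mathbf 1$. This vector has $n_1/2$ ones. It satisfies $f(F_*)=0$, because every large set has at least two elements.

Let $d=\lceil n_12^{-k/3}\rceil=O(n^{0.68})$ and $h=n_1/2+d$. Append $2d$ coordinates on which $f$ has coefficient zero. Fill them so that each of $F_*,F_1,\dots,F_N$ has exactly $h$ ones. We regard these vectors as $h$-element subsets of $[2h]$, and write $f(F)=\sum_{j\in F}x_j$. For large $n$ we have $2h+3\le n$.

**2. The uncertainty set.** Let $\delta=1/(4h)$ and $y_j=\|x\|_\infty-x_j\ge0$. Let $\varepsilon$ be a sufficiently small power of two. Define
$$\hat p_j=\delta-\varepsilon y_j\quad(j\in[2h]),\qquad\omega=1-\sum_{j\in F_*}(2\delta-\varepsilon y_j),\qquad\hat p_0=\omega-\delta.$$
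As $\varepsilon\to0$, we have $\omega\to\frac12$, and the unassigned nominal mass tends to $\delta$. Split this mass equally among the remaining $n-2h-1\ge2$ successors.

For small $\varepsilon$, the vector $\hat p$ is a distribution, and the ball of radius $\delta$ around it has
$$\mathrm{lo}_j=0\quad(j\ne0),\qquad\mathrm{hi}_j=2\delta-\varepsilon y_j\quad(j\in[2h]),\qquad[\mathrm{lo}_0,\mathrm{hi}_0]=[\omega-2\delta,\omega].$$

**3. The vertices.** For $F\in\{F_*,F_1,\dots,F_N\}$, let $p^F$ put mass $\mathrm{hi}_j$ on each $j\in F$ and all remaining mass on successor $0$. Since $|F|=|F_*|$ and $f(F_*)=0$,
$$p^F_0=\omega+\varepsilon\Big(\sum_{j\in F}y_j-\sum_{j\in F_*}y_j\Big)=\omega-\varepsilon f(F).$$
For small $\varepsilon$, this lies in $[\mathrm{lo}_0,\mathrm{hi}_0]$. Every other coordinate is at a bound, so $p^F$ is a vertex.

Give value $2$ to successor $0$, value $1$ to the successors in $F_*$, and value $-1$ to all others. The distribution $p^*=p^{F_*}$ is at its upper bound wherever the value is positive, and at its lower bound wherever the value is negative. It is therefore the unique maximizer of the expected value.

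Finally, $p^*_0-p_0^{F_i}=\varepsilon f(F_i)$ for $1\le i\le N$. These numbers are positive, and they lie in distinct dyadic intervals because $\varepsilon$ is a power of two. ∎
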